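\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Construction of Forward Exponential Utilities
under Multiple Default Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
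This article gives a short proof of the theorem of Chong, Dumitrescu, Liang and Ng that
builds a forward exponential utility, in a market with finitely many defaults, from
recursive infinite-horizon backward stochastic differential equations (BSDEs). The
coefficients and the market price of risk are bounded, the constraints are closed and
convex, and the defaults have a positive conditional density with a finite mark measure.
We solve the BSDEs by policy iteration. Each step is an explicit conditional expectation
and, by convexity, removes a fixed fraction of the remaining error. The fixed-point
property then yields the martingale property of the optimal strategy, and a telescoping
sum carries it to the market filtration. No existence or comparison theorem for BSDEs, no
BMO theory and no truncation of the driver is used. Admissibility is imposed on bounded
time intervals and for almost every default history; an example shows that the theorem
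requires both conventions.
\end{abstract}

\section{Introduction}

When an obligor defaults, asset prices may jump and then follow new dynamics. A standard
model of successive defaults enlarges a Brownian filtration $\mathbb F$ to a market
filtration $\mathbb G$ that records the default times and losses. Under a density
hypothesis, control problems in $\mathbb G$ split into problems in $\mathbb F$ indexed by
the past defaults \cite{Pham}. For exponential utility on a finite horizon, Jiao,
Kharroubi and Pham \cite{JKP} obtained in this way a recursive system of quadratic BSDEs.

Forward preferences, introduced by Musiela and Zariphopoulou \cite{MZ}, dispense with the
horizon. Chong, Dumitrescu, Liang and Ng \cite{CDLN} constructed a forward exponential
utility in the defaultable market from a discounted, infinite-horizon version of that
system. Their proof has three parts. A nested induction reduces the
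$\mathbb G$-(super)martingale property to conditions in $\mathbb F$
\cite[Theorem~3.1]{CDLN}. The BSDEs are solved and bounded by two truncations, comparison
with auxiliary equations, and the theorem of Briand and Confortola \cite{BC}, which in
turn rests on Kobylanski's theory \cite{Kob} and on BMO martingales
\cite[Theorem~4.1, Proposition~4.1]{CDLN}. A further BMO argument verifies optimality
\cite[Theorem~4.2]{CDLN}. There are other proofs of finite-horizon existence for quadratic
BSDEs \cite{Tev,BE,BEK}, but inserting one of them replaces only the appeal to \cite{Kob}.

This article reproves the construction, with the same explicit bound on the solutions,
from It\^o's formula and the martingale representation theorem. It rests on three
observations.

First, the driver is convex, so it lies above its tangent. It is also a minimum over
portfolios, so it lies below the expression obtained by freezing the portfolio. Both
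bounds lead to the same linear operator. As a result, one explicit conditional expectation
turns a supersolution $Y$ into a smaller supersolution $Y^+$ and also into a subsolution,
whose distance from $Y$ is at most a constant times $Y-Y^+$. Iteration therefore converges
geometrically in the supremum norm, directly on the half-line (Theorem~\ref{thm:bsde}).

Second, at the solution this step changes nothing. Written out, that fact is the true
martingale property required of the optimal strategy, so verification needs no separate
estimate (Proposition~\ref{pp:mart} and Theorem~\ref{thm:forward}).

Third, what leaves the regime with $n$ defaults enters the regime with $n+1$ defaults. The
passage from $\mathbb F$ to $\mathbb G$ is thus a telescoping sum (Lemma~\ref{lem:G}).

Several ingredients are borrowed. The iteration is Howard's \cite{How}, whose relation to
Newton's method is classical \cite{PB}. For convergence rates in other settings, see
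\cite{KSS,PT,Gomes}, and see \cite{HSWZ} for a two-sided geometric iteration for
stochastic Riccati equations. The linearity of the exponentiated equation for a fixed
portfolio is used in a default model in \cite{LQ}. Our comparison argument is a form of
the convexity method of Briand and Hu \cite{BH}. The passage from uniform convergence to
convergence of the martingale parts is standard (compare \cite{BEK,JZ}), as is the
verification scheme \cite{HIM}. Characterizations of $\mathbb G$-martingales under the
density hypothesis go back to \cite{EJJ1,EJJ2}. The contribution here is the two-sided
estimate of Lemma~\ref{lem:step} and its use for both existence and verification.

We make explicit two hypotheses that \cite{CDLN} uses implicitly, and we fix two
quantifiers in its definition of admissibility. Remarks~\ref{rem:hyp} and~\ref{rem:adm}
show that the theorem fails otherwise. We do not treat the stochastic factor model of
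\cite[Section~5]{CDLN}, nor the converse assertion in \cite[Theorem~3.1]{CDLN}; the
construction uses neither.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:forward} gives the
$\mathbb G$-(super)martingale criterion. Section~\ref{sec:exp} states the results on the
BSDEs and carries out the verification. Section~\ref{sec:end} concludes, and the remaining
proofs are in the appendices.

\section{Model Formulation}\label{sec:model}

\subsection{Preliminaries}

Let $\mathbb F=(\F_t)_{t\ge0}$ be the augmented filtration of a $d$-dimensional Brownian
motion $W$ on a complete probability space $(\Omega,\F,\PP)$. Defaults occur at random
times $0=T_0<T_1<\dots<T_m<T_{m+1}=\infty$, with marks $L_1,\dots,L_m$ in a Polish space
$E$. The filtration $\mathbb G=(\G_t)_{t\ge0}$ is the progressive enlargement of
$\mathbb F$ by these times and marks. A prime denotes transposition.

A \emph{history} of length $n$ is a tuple $\xi=(\theta_1,l_1,\dots,\theta_n,l_n)$ with
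$0=\theta_0<\theta_1<\dots<\theta_n$ and $l_i\in E$. Let $I_n$ be the set of these
histories; $I_0$ is a single point. We write $\xi_{(j)}$ for the initial segment of length
$j$, and $(\xi,u,l)$ for the extension of $\xi$ by a default at time $u>\theta_n$ with
mark $l$. Put
\[
\Xi_n=(T_1,L_1,\dots,T_n,L_n),\qquad \Omega^n_t=\{T_n\le t<T_{n+1}\}.
\]
An optional (predictable) \emph{indexed process} is a family $M^n_t(\xi)$, $\xi\in I_n$,
$t\ge\theta_n$, that is measurable for the product of the $\mathbb F$-optional
(predictable) $\sigma$-field and $\mathcal B(I_n)$. Optional indexed processes
$M^0,\dots,M^m$ are the \emph{components} of the $\mathbb G$-optional process $M$ given by
$M_t=M^n_t(\Xi_n)$ on $\Omega^n_t$.

Besides basic It\^o calculus, we use three general facts.
\begin{itemize}
\item[(F1)] Every $\mathbb F$-martingale has a version $N_0+\int\zeta'dW$, with $\zeta$
predictable and a.s.\ locally square integrable.
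\item[(F2)] Martingales of conditional expectations, stochastic integrals and brackets
whose data are jointly measurable in a parameter have jointly measurable versions
\cite{SY}. The same then holds for $\zeta$ in (F1), as the left derivative of
$\langle N,W\rangle$.
\item[(F3)] (Jacod--Pham decomposition \cite[Lemma~2.1]{Pham}.) For $A\in\G_t$ there are
$\F_t\otimes\mathcal B(I_n)$-measurable indicators $a^n$ with $\one_A=a^n(\Xi_n)$ on
$\Omega^n_t$.
\end{itemize}
Bounds on coefficients and relations between drifts are understood $dt\otimes d\PP$-a.e.

\subsection{Market Model}

There are $m\le d$ risky assets. After $n$ defaults, their drift
$\mu^n_t(\xi)\in\R^m$, their volatility $\sigma^n_t(\xi)\in\R^{m\times d}$ and, for $n<m$,
their relative jump $\beta^n_t(\xi,l)\in(-1,\infty)^m$ at a next default with mark $l$ are
predictable indexed processes, the last being jointly measurable in $l$ as well. The
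constraint sets $\Pi_n\subseteq\R^m$ are closed and convex, contain $0$, and may be
unbounded.

\begin{assumption}\label{ass:bound}
Each $\sigma^n$ has rank $m$. The processes $\mu^n,\sigma^n,\beta^n$ and the market price
of risk $\alpha^n=(\sigma^n)'(\sigma^n(\sigma^n)')^{-1}\mu^n$ are bounded, uniformly in
their indices.
\end{assumption}

A \emph{strategy} $\pi$ consists of $\Pi_n$-valued predictable indexed processes $\pi^n$,
used on $(T_n,T_{n+1}]$, such that $(\sigma^n)'\pi^n$ is a.s.\ locally square integrable
for each history. The wealth $X^\pi$ starts from a constant, and its components satisfy
\begin{equation}\label{eq:X}
\begin{aligned}
dX^{\pi,n}_t(\xi)&=\pi^n_t(\xi)'\big(\mu^n_t(\xi)\,dt+\sigma^n_t(\xi)\,dW_t\big),\\
X^{\pi,n+1}_u(\xi,u,l)&=X^{\pi,n}_u(\xi)+\pi^n_u(\xi)'\beta^n_u(\xi,l).
\end{aligned}
\end{equation}

Let $\lambda_1$ be a finite measure on $E$. For $1\le n<m$, let
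$\lambda_{n+1}(dl)=\lambda_{n+1}(l_1,\dots,l_n;dl)$ be a probability kernel. We set
$\lambda_{m+1}=0$, so that integrals against it are absent. Define measures $\nu_n$ on
$I_n$ by $\nu_0(I_0)=1$ and
\[
\nu_{n+1}(d\xi,du,dl)=\nu_n(d\xi)\,\one_{\{u>\theta_n\}}\,du\,\lambda_{n+1}(dl).
\]

\begin{assumption}\label{ass:density}
There is a nonnegative optional indexed process $\eta$, defined for all $t\ge0$, such that
$\PP(\Xi_m\in d\xi\mid\F_t)=\eta_t(\xi)\nu_m(d\xi)$. Moreover, $\eta_t(\xi)>0$ for
$t\ge\theta_m$.
\end{assumption}

Put $\hat\eta^m=\eta$. For $n<m$ and $\xi\in I_n$, the survival density
$\hat\eta^n_t(\xi)$ is obtained by integrating out the last $m-n$ defaults in $\eta_t$
over $\{\theta_{n+1}>t\}$. By Tonelli's theorem, for each
$\F_t\otimes\mathcal B(I_n)$-measurable $g\ge0$,
\begin{equation}\label{eq:density}
\E\big[g(\Xi_n)\one_{\Omega^n_t}\big]
=\int_{\{\theta_n\le t\}}\E\big[g(\xi)\hat\eta^n_t(\xi)\big]\,\nu_n(d\xi).
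\end{equation}
For $s\ge t$ we have
$\int\E[\one_{\{\eta_t=0\}}\eta_s]\,d\nu_m=\PP(\eta_t(\Xi_m)=0)=0$, so $\eta_t>0$
holds $\PP\otimes\nu_m$-a.e. Hence, for each $t$, $0<\hat\eta^n_t<\infty$ holds
$\PP\otimes\nu_n$-a.e.\ on $\{\theta_n\le t\}$. We reset $\hat\eta^n$ to $1$ where this
fails, which preserves \eqref{eq:density}. Note that $\hat\eta^0_0=1$.

\section{Forward Utility Preferences under the Default-Free Filtration}
\label{sec:forward}

\subsection{A Criterion for $\mathbb G$-Martingales}

Conditional expectations of nonpositive variables are allowed to equal $-\infty$. The
following lemma takes the place of Lemmas~3.1 and~3.2 of \cite{CDLN}.

\begin{lemma}\label{lem:G}
Under Assumption~\ref{ass:density}, let $M$ be a real-valued process with optional
components $M^n$, and suppose that $M$ is nonpositive or that every $M_t$ is integrable.
Put $\hat M^n=M^n\hat\eta^n$. Suppose that, for every $n$, $\nu_n$-a.e.\ $\xi$ and all
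$s\ge t\ge\theta_n$,
\begin{equation}\label{eq:criterion}
\hat M^n_t(\xi)\ge\E\Big[\hat M^n_s(\xi)
+\int_t^s\!\!\int_E\hat M^{n+1}_u(\xi,u,l)\,\lambda_{n+1}(dl)\,du\ \Big|\ \F_t\Big].
\end{equation}
Then $M_t\ge\E[M_s\mid\G_t]$ for all $s\ge t\ge0$. If equality holds in
\eqref{eq:criterion}, then $M$ is a $\mathbb G$-martingale, and
$\hat M^n_{\theta_n}(\xi)$ is integrable for $\nu_n$-a.e.\ $\xi$.
\end{lemma}

\begin{proof} See Appendix~\ref{app:G}. \end{proof}

\subsection{Forward Utility Preferences}

\begin{definition}\label{def:forward}
A random field $U_t(x)$, $t\ge0$, $x\in\R$, is a \emph{forward utility} with initial
condition $u_0$ and admissible set $\mathcal A$ if:
\begin{enumerate}
\item $U_0=u_0$, each $U_\cdot(x)$ is $\mathbb G$-progressive, and each $U_t(\cdot)$ is
a.s.\ strictly increasing and strictly concave;
\item $U_t(X^\pi_t)\ge\E[U_s(X^\pi_s)\mid\G_t]$ for all $\pi\in\mathcal A$ and
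$s\ge t\ge0$;
\item some $\pi^*\in\mathcal A$, called optimal, gives equality for all $s\ge t\ge0$.
\end{enumerate}
\end{definition}

Applied to $M_t=U_t(X^\pi_t)$, Lemma~\ref{lem:G} reduces the last two properties to
conditions in $\mathbb F$. These are the sufficient conditions of
\cite[Theorem~3.1]{CDLN}.

\section{Exponential Forward Utility}\label{sec:exp}

Fix a risk aversion $\gamma>0$ and a discount rate $\rho>0$, and let
$u_0(x)=-e^{-\gamma x}$. We omit the history $\xi$ when it is fixed.

\subsection{Recursive Infinite Horizon BSDEs}

For $n=m,\dots,0$ and $\xi\in I_n$, the equation of \cite{CDLN} is
\begin{equation}\label{eq:bsde}
dY^n_t=\Big(\rho Y^n_t-\min_{\pi\in\Pi_n}f^n_t(\pi,Y^n_t,Z^n_t)\Big)dt+(Z^n_t)'dW_t,
\qquad t\ge\theta_n,
\end{equation}
where $f^n_t(\pi,y,z)=F^n_{1,t}(\pi,z)+F^n_{2,t}(\pi,y)$ and
\begin{align*}
F^n_{1,t}(\pi,z)&=\frac\gamma2\,|z-(\sigma^n_t)'\pi|^2-\pi'\mu^n_t,\\
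F^n_{2,t}(\pi,y)&=\frac1\gamma\int_E
e^{\gamma(Y^{n+1}_t(\xi,t,l)-y-\pi'\beta^n_t(\xi,l))}\,\lambda_{n+1}(dl).
\end{align*}
In particular $F^m_2=0$. Put
\[
K=\frac1\rho\max\Big\{1,\ \lambda_1(E),\ \frac12\max_n\|\alpha^n\|_\infty^2\Big\}.
\]

\begin{theorem}\label{thm:bsde}
Under Assumption~\ref{ass:bound}, there are optional indexed processes $Y^n$ and
predictable indexed processes $Z^n$, $n=0,\dots,m$, that solve \eqref{eq:bsde} for every
history and satisfy
\begin{equation}\label{eq:bounds}
|Y^n|\le K/\gamma,\qquad
\sup_{\xi\in I_n}\ \sup_{t\ge\theta_n}\ \E\int_t^{t+1}|Z^n_u(\xi)|^2\,du<\infty.
\end{equation}
The solution is unique among those in which every $Y^n(\xi)$ is bounded.
\end{theorem}

\begin{proof} See Appendix~\ref{app:bsde}. \end{proof}

The second bound gives $\E\int_{\theta_n}^\infty e^{-2\varepsilon u}|Z^n_u|^2du<\infty$
for every $\varepsilon>0$, so $Z^n$ lies in the space
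$\mathcal M^2\cap\mathcal L^2_{\rm loc}$ of \cite[Theorem~4.1]{CDLN}. When $\lambda_1$ is
a probability measure, the first bound is that of \cite[Proposition~4.1]{CDLN}.

\begin{remark}\label{rem:hyp}
The proofs in \cite{CDLN} use the finiteness of $\lambda_1(E)$ and of
$\|\alpha^n\|_\infty$ without listing them as assumptions. Neither can be dropped. If
$\lambda_1(E)=\infty$, then $F^0_2=\infty$. If $m=d=\gamma=1$, $\Pi_1=\R$, $\mu^1=1$ and
$\sigma^1_t=e^{-t}$, then \eqref{eq:bsde} reads
$dY^1_t=(\rho Y^1_t+\frac12e^{2t})dt+Z^1_t(dW_t+e^tdt)$. Girsanov's theorem on $[t,t+1]$,
with $t$ large, rules out a bounded solution.
\end{remark}

Let $\pi^{*n}_t$ be the minimizer in \eqref{eq:bsde}, and put
\[
q^n_t=\gamma\big(Z^n_t-(\sigma^n_t)'\pi^{*n}_t\big),\qquad
k^n_t=\gamma F^n_{2,t}(\pi^{*n}_t,Y^n_t).
\]

\begin{proposition}\label{pp:mart}
Under Assumption~\ref{ass:bound}, the minimizers are unique and form a strategy $\pi^*$.
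For any $n$ and $\xi\in I_n$, let $dG_t=G_t(-k^n_t\,dt+(q^n_t)'dW_t)$ and
$G_{\theta_n}=1$. Then $G_t+\int_{\theta_n}^tG_uk^n_u\,du$, $t\ge\theta_n$, is an
$\mathbb F$-martingale.
\end{proposition}

\begin{proof} See Appendix~\ref{app:mart}. \end{proof}

\subsection{Verification Theorem}

Let $Y$ and $\hat\eta$ be the processes with components $Y^n$ and $\hat\eta^n$. The
candidate proposed in \cite{CDLN} is
\begin{equation}\label{eq:U}
U_t(x)=-\frac1{\hat\eta_t}\exp\Big\{\gamma\Big(-x+Y_t-Y_0-\rho\int_0^tY_u\,du\Big)\Big\}.
\end{equation}
Given a strategy $\pi$, take $M_t=U_t(X^\pi_t)$. In the notation of Lemma~\ref{lem:G},
\[
\hat M^n_t(\xi)=-\exp\Big\{\gamma\Big(-X^{\pi,n}_t+Y^n_t-Y_0
-\rho\sum_{j<n}\int_{\theta_j}^{\theta_{j+1}}Y^j_u(\xi_{(j)})\,du
-\rho\int_{\theta_n}^tY^n_u\,du\Big)\Big\}.
\]
Set
\[
V^{\pi,n}_t(\xi)=\hat M^n_t(\xi)
+\int_{\theta_n}^t\!\int_E\hat M^{n+1}_u(\xi,u,l)\,\lambda_{n+1}(dl)\,du.
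\]
The admissible set $\mathcal A$ consists of the strategies $\pi$ such that, for every $n$,
$\nu_n$-a.e.\ $\xi$ and every finite $T\ge\theta_n$, the variables $V^{\pi,n}_\tau(\xi)$
are uniformly integrable as $\tau$ ranges over the $\mathbb F$-stopping times with values
in $[\theta_n,T]$.

\begin{theorem}\label{thm:forward}
Under Assumptions~\ref{ass:bound} and~\ref{ass:density}, the field \eqref{eq:U} is a
forward utility with initial condition $-e^{-\gamma x}$ and admissible set $\mathcal A$.
The strategy $\pi^*$ is optimal.
\end{theorem}

\begin{proof}
The first property in Definition~\ref{def:forward} is immediate from \eqref{eq:U}. The
jump relation in \eqref{eq:X} and It\^o's formula give, respectively,
\begin{gather*}
\int_E\hat M^{n+1}_t(\xi,t,l)\,\lambda_{n+1}(dl)=\gamma\hat M^n_tF^n_{2,t}(\pi^n_t,Y^n_t),\\
d\hat M^n_t=\gamma\hat M^n_t\Big\{\Big(F^n_{1,t}(\pi^n_t,Z^n_t)
-\min_{\Pi_n}f^n_t(\cdot,Y^n_t,Z^n_t)\Big)dt+\big(Z^n_t-(\sigma^n_t)'\pi^n_t\big)'dW_t\Big\}.
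\end{gather*}
Thus $V^{\pi,n}$ has drift $\gamma\hat M^n\,(f^n(\pi^n,Y^n,Z^n)-\min f^n)\le0$. If
$\pi\in\mathcal A$, uniform integrability makes it a supermartingale for a.e.\ history.
This gives \eqref{eq:criterion}, and Lemma~\ref{lem:G} gives the second property.

For $\pi=\pi^*$, the same two formulas show that $\hat M^n=\hat M^n_{\theta_n}G$ and
\[
V^{\pi^*,n}_t=\hat M^n_{\theta_n}\Big(G_t+\int_{\theta_n}^tG_uk^n_u\,du\Big).
\]
The first factor is negative, finite and $\F_{\theta_n}$-measurable. By
Proposition~\ref{pp:mart}, equality holds in \eqref{eq:criterion} for every history.
Lemma~\ref{lem:G} shows that $U_t(X^{\pi^*}_t)$ is a $\mathbb G$-martingale, and that the
first factor is integrable for a.e.\ history. For these histories $V^{\pi^*,n}$ is a
martingale, so $\pi^*\in\mathcal A$ by optional sampling.
\end{proof}

\begin{remark}\label{rem:adm}
The definition of admissibility in \cite{CDLN} mentions neither a horizon nor an
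exceptional set of histories. Omitting them shrinks $\mathcal A$, so our supermartingale
inequality covers that reading too. However, $\pi^*$ would then not be admissible in
general.

To see this, take $m=d=\gamma=1$, $\Pi_n=\R$ and
$\mu^n_t=\sigma^n_t=(1+W_t^4)^{-1}$, so that $\alpha^n=1$. Let $E=\{0,1\}$, let
$\lambda_1$ be the unit mass at $0$, and let $\beta^0_t(l)=-l/2$ and
$\eta_t(\theta_1,l)=e^{-\theta_1}$. Then $Y^0$ and $Y^1=-1/(2\rho)$ are constant,
$Z^n=0$, and $\pi^{*n}_t=1+W_t^4$. We find
\[
V^{\pi^*,1}_t=V^{\pi^*,1}_{\theta_1}\,e^{-(W_t-W_{\theta_1})-(t-\theta_1)/2}
\longrightarrow0\quad\text{a.s.},
\]
so uniform integrability on the whole half-line fails. Also, for the $\lambda_1$-null mark
$l=1$, the variable $V^{\pi^*,1}_{\theta_1}$ is a nonzero multiple of
$\exp(W_{\theta_1}^4/2-W_{\theta_1})$, which is not integrable.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

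The construction of \cite{CDLN} reduces to a comparison lemma, one step of policy
iteration, and a telescoping sum. The proof is constructive: given $Y^{n+1}$, the $j$-th
iterate is within $2K\gamma^{-1}(1-e^{-2K})^j$ of $Y^n$, uniformly in time and history.
This rate deteriorates as $\rho\downarrow0$, so the argument does not by itself reach the
ergodic limit studied in \cite[Section~5]{CDLN}.

\begin{appendices}

\section{Proofs of Section \ref{sec:forward}}

\subsection{Proof of Lemma \ref{lem:G}}\label{app:G}

Suppose first that $M\le0$; only this case is used in Theorem~\ref{thm:forward}. Fix $t<s$
and $A\in\G_t$, with $a^n$ as in (F3). For a history $\xi$, put $a(\xi)=a^j(\xi_{(j)})$,
where $j$ is the number of its defaults up to time $t$. Then $a(\xi)$ is
$\F_t$-measurable, $a(\xi,u,l)=a(\xi)$ for $u>t$, and $\one_A=a(\Xi_n)$ on $\Omega^n_u$
for $u\ge t$. For $u\in\{t,s\}$, define
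\[
p_n(u)=\int_{\{\theta_n\le u\}}\E[a\hat M^n_u]\,d\nu_n,\qquad
\phi_n=\int_{\{t<\theta_n\le s\}}\E[a\hat M^n_{\theta_n}]\,d\nu_n .
\]
Here $\phi_0=0$, and we set $\phi_{m+1}=0$. By \eqref{eq:density},
$\sum_np_n(u)=\E[\one_AM_u]$.

Apply \eqref{eq:criterion} between $t\vee\theta_n$ and $s$, multiply by $a(\xi)$, take
expectations, and integrate over $\{\theta_n\le s\}$. The extensions $(\xi,u,l)$ that
appear are exactly the histories with $t<\theta_{n+1}\le s$. Hence
\[
p_n(t)+\phi_n\ge p_n(s)+\phi_{n+1},\qquad n=0,\dots,m.
\]
Using these inequalities in turn, which requires no subtraction, we get
\begin{equation}\label{eq:telescope}
\sum_{j\le n}p_j(t)\ge\sum_{j\le n}p_j(s)+\phi_{n+1}.
\end{equation}
For $n=m$ this is $\E[\one_AM_t]\ge\E[\one_AM_s]$, the first assertion.

Equality in \eqref{eq:criterion} gives equality in \eqref{eq:telescope}. For $t=0$ and
$A=\Omega$, the left side is the finite constant $M_0$. Thus all $p_n(s)$ and $\phi_n$ are
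finite for every $s$, which proves both integrability claims.

Now let $M$ be integrable instead. Take negative parts in \eqref{eq:criterion} between
$\theta_n$ and $s$. Backward induction on $n$ shows that the integrand of each $\phi_n$
has an integrable negative part. The argument above then applies with all terms in
$(-\infty,\infty]$. \qed

\section{Proofs of Section \ref{sec:exp}}

Multiplying $Y^n$, $Z^n$, $\pi$ and $\Pi_n$ by $\gamma$ reduces everything to $\gamma=1$,
which we now assume.

\subsection{Proof of Theorem \ref{thm:bsde}}\label{app:bsde}

We argue by backward induction on $n$. If $n<m$, suppose that $Y^{n+1}$ has been
constructed with $|Y^{n+1}|\le K$. Fix $\xi\in I_n$, write $\theta=\theta_n$, and drop $n$
and $\xi$ from the notation. Constants $C$ depend only on $K$ and $\rho$.

\medskip\noindent\underline{Step 1: The driver.}
The function $f$ is jointly convex in $(\pi,y,z)$, and strictly convex and coercive in
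$\pi$. It therefore has a unique minimizer $\pi^*$ in $\Pi$, and
$h(y,z)=f(\pi^*,y,z)$ is finite and convex, hence continuous. The minimizer is measurable
in all variables: for compact $D$ we have
$\{\pi^*\in D\}=\{\inf_{\Pi\cap D}f=\inf_\Pi f\}$, and both infima can be taken over
countable sets.

Put $q=z-\sigma'\pi^*$ and $k=F_2(\pi^*,y)\ge0$. Completing the square and comparing with
$\pi=0$, we obtain
\begin{equation}\label{eq:h}
h(y,z)=\tfrac12|q+\alpha|^2+k-\alpha'z-\tfrac12|\alpha|^2
\le\tfrac12|z|^2+\rho Ke^{K-y}.
\end{equation}
In particular,
\begin{equation}\label{eq:growth}
|h(y,z)|+k+|q|^2\le C(1+|z|^2)\qquad\text{for }|y|\le K.
\end{equation}
Moreover, for all $(\delta,\zeta)\in\R\times\R^d$,
\begin{equation}\label{eq:tangent}
-k\delta+q'\zeta\le h(y+\delta,z+\zeta)-h(y,z)\le k(e^{-\delta}-1)+q'\zeta+\tfrac12|\zeta|^2 .
\end{equation}
The upper bound comes from keeping the same portfolio $\pi^*$. It is smooth and is an
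equality at the origin, so every subgradient of $h$ at $(y,z)$ equals $(-k,q)$. This gives
the lower bound.

\medskip\noindent\underline{Step 2: Comparison.}
Let $\mathcal I$ be the vector space of bounded $\mathbb F$-adapted It\^o processes
$dY=b^Ydt+(Z^Y)'dW$ on $[\theta,\infty)$, where $|b^Y|+|Z^Y|^2$ is only required to be
a.s.\ locally integrable. The \emph{residual} of $Y\in\mathcal I$ is
\[
\res(Y)=\rho Y-h(Y,Z^Y)-b^Y .
\]
It is concave in $Y$, and \eqref{eq:bsde} says that $\res(Y)=0$. Call $Y\in\mathcal I$ a
\emph{supersolution} if $\res(Y)\ge0$, and a \emph{subsolution} if $\res(Y)\le0$. By
\eqref{eq:h}, the constant $K$ is a supersolution and the constant $-K$ is a subsolution.

\begin{lemma}\label{lem:comp}
Every subsolution lies below every supersolution.
\end{lemma}

\begin{proof}
We first show that every subsolution $Y$ satisfies $Y\le K$. Let $\varepsilon>0$. By
\eqref{eq:h}, the drift of $e^Y$ is at least $\rho e^Y(Y-Ke^{K-Y})$, which is at least
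$\rho\varepsilon$ when $Y\ge K+\varepsilon$. Let
$\tau=\inf\{u\ge t:Y_u\le K+\varepsilon\}$. Since $e^Y$ is bounded, localization gives
\[
e^{Y_t}+\rho\varepsilon\,\E[\tau\wedge s-t\mid\F_t]\le\E[e^{Y_{\tau\wedge s}}\mid\F_t],
\qquad s\ge t.
\]
Letting $s\to\infty$ shows first that $\tau<\infty$ a.s., and then that
$Y_t\le K+\varepsilon$.

Now let $\underline Y$ be a subsolution and $\overline Y$ a supersolution. For $c\ge1$,
concavity gives
\[
\res\big(\overline Y+c(\underline Y-\overline Y)\big)
\le c\,\res(\underline Y)-(c-1)\res(\overline Y)\le0 .
\]
Hence $\overline Y+c(\underline Y-\overline Y)\le K$ for all $c\ge1$, which forces
$\underline Y\le\overline Y$.
\end{proof}

\noindent\underline{Step 3: Improving a supersolution.}
Let $Y\le K$ be a supersolution, so that $|Y|\le K$ by Lemma~\ref{lem:comp}. Put
$r=\res(Y)\ge0$, and evaluate $k$ and $q$ at $(Y,Z^Y)$. By \eqref{eq:growth},
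$r+k+|q|^2$ is a.s.\ locally integrable. Define $\Gamma>0$ and $w$ by $\Gamma_\theta=1$
and
\begin{equation}\label{eq:w}
d\Gamma=\Gamma\big(-(\rho+k+r)\,dt+q'dW\big),\qquad
w_t=\frac1{\Gamma_t}\,\E\Big[\int_t^\infty\Gamma_u(\rho+k_u)\,du\ \Big|\ \F_t\Big].
\end{equation}

\begin{lemma}\label{lem:step}
We have $e^{-2K}\le w\le1$, and $Y^+=Y+\log w$ is a supersolution. Moreover,
\begin{gather}
Y-\overline Y\le e^{2K}(Y-Y^+)\quad\text{for every supersolution }\overline Y,
\label{eq:gap}\\
\res(Y^+)\le C(Y-Y^+)(1+|Z^Y|^2)+\tfrac12|Z^{Y^+}-Z^Y|^2 .\label{eq:newres}
\end{gather}
\end{lemma}

\begin{proof}
The process $\Gamma+\int_\theta^\cdot\Gamma(\rho+k)\,du$ is nonnegative with drift
$-\Gamma r\le0$. It is therefore a supermartingale, so $0\le w\le1$. By definition of $w$,
\begin{equation}\label{eq:N}
N_t=\Gamma_tw_t+\int_\theta^t\Gamma_u(\rho+k_u)\,du
\end{equation}
is a martingale. Hence $w\in\mathcal I$ by (F1). In terms of the linear operator
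$\LL\delta=(\rho+k)\delta-q'Z^\delta-b^\delta$ on $\mathcal I$, the vanishing of the drift
of $N$ reads
\[
\LL(w-1)=-rw .
\]
For $\delta\in\mathcal I$, It\^o's formula gives
\begin{equation}\label{eq:ito}
e^{-\delta}\LL(e^\delta-1)
=\LL\delta-(\rho+k)(e^{-\delta}-1+\delta)-\tfrac12|Z^\delta|^2 .
\end{equation}
Since $e^{-\delta}-1+\delta\ge0$, the two bounds in \eqref{eq:tangent} yield
\begin{equation}\label{eq:sandwich}
r+e^{-\delta}\LL(e^\delta-1)\ \le\ \res(Y+\delta)\ \le\ r+\LL\delta .
\end{equation}

Take $\delta=\log(1-a+aw)$ with $0<a<1$, which is bounded. The left side of
\eqref{eq:sandwich} equals $(1-a)re^{-\delta}\ge0$. Thus $Y+\delta$ is a supersolution,
and $Y+\delta\ge-K$. Letting $a\uparrow1$ gives $w\ge e^{-2K}$. So $\log w$ is bounded, we
may take $a=1$, and $Y^+$ is a supersolution. For $a=1$ the left side of
\eqref{eq:sandwich} is zero, so \eqref{eq:ito} shows that the right side equals
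$(\rho+k)(e^{-\delta}-1+\delta)+\frac12|Z^\delta|^2$. With \eqref{eq:growth} and
$-2K\le\delta\le0$, this proves \eqref{eq:newres}.

Next take $\delta=e^{2K}(w-1)$. The right side of \eqref{eq:sandwich} equals
$r(1-e^{2K}w)\le0$, so $Y+\delta$ is a subsolution. By Lemma~\ref{lem:comp},
\[
\overline Y\ge Y+e^{2K}(w-1)\ge Y+e^{2K}\log w ,
\]
which is \eqref{eq:gap}.
\end{proof}

\noindent\underline{Step 4: Iteration.}
Set $Y^{(0)}=K$ and $Y^{(j+1)}=(Y^{(j)})^+$, with coefficients $b^{(j)}$ and $Z^{(j)}$.
These supersolutions decrease to a process $Y\ge-K$. Take $\overline Y=Y^{(i)}$ in
\eqref{eq:gap} and let $i\to\infty$. This gives
$Y^{(j)}-Y\le e^{2K}(Y^{(j)}-Y^{(j+1)})$, and hence
\[
0\le Y^{(j)}-Y\le\varepsilon_j:=2K(1-e^{-2K})^j .
\]

By \eqref{eq:h} and the supersolution property, $b^{(j)}\le C(1+|Z^{(j)}|)$. As
$1\le K+1-Y^{(j)}\le2K+1$, the bounded process $(K+1-Y^{(j)})^2$ has drift
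\[
|Z^{(j)}|^2-2(K+1-Y^{(j)})\,b^{(j)}\ge\tfrac12|Z^{(j)}|^2+|b^{(j)}|-C .
\]
Localizing and taking expectations gives the first bound below. Doing the same with
$(Y^{(j+1)}-Y^{(j)})^2$ then gives the second:
\[
\E\int_t^{t+1}\big(|Z^{(j)}|^2+|b^{(j)}|\big)du\le C,\qquad
\E\int_t^{t+1}|Z^{(j+1)}-Z^{(j)}|^2du\le C\varepsilon_j,\qquad t\ge\theta .
\]
Since $\sum_j\sqrt{\varepsilon_j}<\infty$, the $Z^{(j)}$ converge a.e.\ to a process $Z$,
and $\sup_j|Z^{(j)}|$ belongs to $L^2([t,t+1]\times\Omega)$. By \eqref{eq:growth},
\eqref{eq:newres} and dominated convergence,
\[
b^{(j)}=\rho Y^{(j)}-h(Y^{(j)},Z^{(j)})-\res(Y^{(j)})\longrightarrow\rho Y-h(Y,Z)
\quad\text{in }L^1([t,t+1]\times\Omega).
\]
Thus $(Y,Z)$ solves \eqref{eq:bsde} and satisfies \eqref{eq:bounds}.

\medskip\noindent\underline{Step 5: Measurability and uniqueness.}
The map $(t,\omega,\xi,l)\mapsto Y^{n+1}_t(\xi,t,l)$ is jointly measurable, and the
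optional and predictable $\sigma$-fields of $\mathbb F$ coincide. By Step~1,
\eqref{eq:w} and (F2), all iterates and their coefficients can therefore be chosen as
indexed processes. We define $Y^n$ and $Z^n$ as their pointwise limits where these exist,
in $[-K,K]$ and $\R^d$ respectively, and as $0$ elsewhere. This completes the induction.

If another bounded solution agrees with ours at level $n+1$, Fubini's theorem shows that,
for each $\xi$, the two drivers at level $n$ agree a.e. At level $n$, each solution is
then both a subsolution and a supersolution. By Lemma~\ref{lem:comp} the two processes
$Y^n(\xi)$ coincide, and hence so do their martingale parts. \qed

\subsection{Proof of Proposition \ref{pp:mart}}\label{app:mart}

Step~1 gives uniqueness and measurability of $\pi^*$. By \eqref{eq:growth} and
\eqref{eq:bounds}, $\sigma'\pi^*=Z-q$ is locally square integrable, so $\pi^*$ is a
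strategy.

Apply Step~3 to the solution $Y$ itself, for which $r=0$. The supersolution $Y+\log w$
lies above the subsolution $Y$, so $w=1$. The martingale \eqref{eq:N} thus satisfies
$N_\theta=1$ and $dN=\Gamma q'dW$. Since $G_t=e^{\rho(t-\theta)}\Gamma_t$,
\[
G_t+\int_\theta^tG_uk_u\,du=1+\int_\theta^te^{\rho(u-\theta)}dN_u
=e^{\rho(t-\theta)}N_t-\rho\int_\theta^te^{\rho(u-\theta)}N_u\,du .
\]
The last expression is a martingale by the conditional Fubini theorem. \qed

\end{appendices}
\end{document}
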